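# What a small policy cover is worth in variable-reward transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Variable-Reward Reinforcement Learning (VRRL) solves a stream of tasks that differ only in $n$ reward weights. It caches an optimal policy whenever that policy beats the cache by more than $\gamma$. We ask how many policies this rule stores, and how many tasks it needs, when $M$ well-chosen policies would have been enough. For fixed $n$ we give matching upper and lower bounds. If the $M$ policies serve the tasks that can occur, the worst case of both quantities is of order $M^{1/(n-1)}\gamma^{-(n-2)/2}$, for $n\ge3$ and $M\le\gamma^{-(n-1)/2}$. This refutes and replaces the small-cover theorem originally given for VRRL. If the $M$ policies serve every weight vector and $\gamma$ is polynomially small in $M$, the two quantities separate. With $L=\ln(1/\gamma)$, the number of tasks is of order $M^{\lfloor n/2\rfloor}L^{n-2}$, and the cache size is of order $M^{\lfloor n/2\rfloor}(L/\ln L)^{n-1}$. Our construction also shows that the logarithmic factor in the stability bound for $\varepsilon$-kernels is necessary in every dimension.

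**Keywords** Transfer learning · Multi-criteria learning · Policy caches · Sample complexity · Convex approximation

## 1 Introduction

Transfer between reinforcement learning tasks ought to be easy when a few behaviors serve them all. Mehta et al. (2008) studied this intuition for tasks that share their dynamics and weight $n$ reward features differently. Their algorithm, VRRL, solves each arriving task and keeps the solution if it improves on every cached policy by more than $\gamma$. They bound the cache size by $O(\gamma^{-n})$ for fixed $n$. Their Theorem 3 then asserts that $\frac1p\ln\frac M\delta$ tasks suffice if the problem has a cover by $M$ policies, each of which is $\gamma/2$-optimal with probability at least $p$.

There is an obstacle to any such result. A small cover may consist of compromises that are nearly optimal for many tasks and exactly optimal for none. VRRL stores only exact optima, so it may never see a member of the cover. Indeed, the assertion above is false even for $M=p=1$. This leaves the question of this paper: *what does the existence of a small cover guarantee about the cache?*

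The answer depends on what is covered. The table gives the worst cases when $M$ policies are optimal to within $\gamma$, or within any fixed fraction of $\gamma$. We write $L=\ln(1/\gamma)$ and hold the error and failure probabilities constant.

| The $M$ policies cover | Tasks needed | Policies stored |
|---|---|---|
| the tasks that can occur ($n\ge3$) | $\Theta(M^{1/(n-1)}\gamma^{-(n-2)/2})$ | $\Theta(M^{1/(n-1)}\gamma^{-(n-2)/2})$ |
| the whole box of weights ($n\ge2$) | $\Theta(M^{\lfloor n/2\rfloor}L^{n-2})$ | $\Theta(M^{\lfloor n/2\rfloor}(L/\ln L)^{n-1})$ |

The upper bounds hold for all $M$. The first row is tight up to $M=\gamma^{-(n-1)/2}$, the order at which a cover always exists. The second is tight when $M>n$ and $\gamma$ is polynomially small in $M$.

Thus a cover of the tasks always helps, but in the worst case it saves no more than deleting one reward feature would. A cover of the box makes the dependence on $\gamma$ polylogarithmic. The cache then pays for the faces of the polytope spanned by the cover, which can far outnumber its vertices.

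Section 2 reduces storage and sample complexity to two combinatorial parameters. Sections 3 and 4 prove the two rows of the table. Section 5 discusses earlier work, and Sect. 6 concludes.

## 2 Policy caches

In this section we recall the model and identify the quantities that govern the cache. Throughout, $d=n-1$, and all implied constants depend only on $n$.

### 2.1 Variable-reward reinforcement learning

Each policy of a variable-reward family has a *gain vector* $x\in[0,1]^n$, which lists the long-run rates of the reward features. A task is a weight vector $w$ in the box $B=[-1,1]^n$, and the gain of the policy on that task is $w\cdot x$. Other weight ranges amount to rescaling $\gamma$. We identify policies with their gain vectors, which form a finite set $X$. The optimal gain and the *regret* are

$$h(w)=\max_{x\in X}w\cdot x,\qquad r(w,x)=h(w)-w\cdot x .$$

Note that $0\le r(w,x)\le n\|w\|_\infty$.

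Every finite $X\subset[0,1]^n$ arises from a family with one state and one unit-time action per point, since the model allows real-valued features. Translating $X$ does not change regrets. In lower bounds it therefore suffices to construct a finite set that fits in a unit cube.

As in the original analysis, we assume that the inner learner returns an optimal policy for each task $w$. VRRL stores it exactly when every cached policy has regret greater than $\gamma$ on $w$. Ties may be broken in any way, possibly depending on the past. We omit the stopping test and count tasks until the cache is adequate.

**Definition 1** A set $V\subseteq X$ *$\eta$-covers* $S\subseteq B$ if every $w\in S$ has some $v\in V$ with $r(w,v)\le\eta$.

For a task distribution $D$, an $\epsilon,\gamma$-cover in the sense of Mehta et al. is a set that $\gamma$-covers a set of mass at least $1-\epsilon$.

### 2.2 Storage and sample complexity

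**Definition 2** A *solved task* is a pair $(w,x)\in B\times X$ with $r(w,x)=0$. A sequence of solved tasks $(w_i,x_i)$ is a *ladder* if $r(w_j,x_i)>\gamma$ whenever $i<j$. It is *independent* if this holds whenever $i\ne j$. Let $\mu(S)$ and $\alpha(S)$ be the greatest lengths of a ladder and of an independent sequence with weights in $S$.

Clearly $\alpha(S)\le\mu(S)$. The first part of the next theorem shows that $\mu$ measures storage, and the other two show that $\alpha$ measures sample complexity.

**Theorem 1** *Let $S\subseteq B$ be a nonempty Borel set, and write $\alpha=\alpha(S)$.*

*(a) The largest cache that tasks from $S$ can produce has size $\mu(S)$.*

*(b) Let $D$ be any distribution on $B$. After $(16\alpha+4\ln\frac1\delta)/\epsilon$ or more independent tasks, with probability at least $1-\delta$, the part of $S$ not $\gamma$-covered by the cache has mass at most $\epsilon$.*

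*(c) If $\alpha\ge2$, $\epsilon\le\frac18$ and $\delta\le\frac12$, then $\Omega((\alpha+\ln\frac1\delta)/\epsilon)$ tasks are necessary for some distribution on $S$ and some tie-breaking rule.*

*Proof* (a) The stored policies and their tasks form a ladder. Conversely, a ladder presented in order is stored in full.

(b) Condition on the past, and let $U$ be the mass of the uncovered part of $S$. Consider the law of the next solved task, restricted to weights in that part. Write $(w,x)\to(w',x')$ if $r(w',x)\le\gamma$. This relation is reflexive. It depends on each task only through its policy and its set of $\gamma$-optimal policies, so it defines a finite graph. The independence number of this graph is at most $\alpha$.

We use the theorem of Motzkin and Straus (1965): if vertices of such a graph carry total mass $z$, the ordered pairs of them that are equal or adjacent carry product mass at least $z^2/\alpha$. Hence any vertex set of mass $z$ contains arrows of product mass at least $z^2/(2\alpha)$.

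Apply this to the tasks whose policy $\gamma$-covers less than $U/(4\alpha)$ of the uncovered mass. We get $z^2/(2\alpha)\le zU/(4\alpha)$, so $z\le U/2$. Therefore, with probability at least $U/2$, the next policy is stored and multiplies $U$ by at most $q=1-1/(4\alpha)$.

Say that the cache is at level $k\ge0$ if $\epsilon q^{-k}<U\le\epsilon q^{-k-1}$. At each step it leaves level $k$, permanently, with probability at least $p_k=\epsilon q^{-k}/2$. The time $T$ until $U\le\epsilon$ is thus stochastically dominated by a sum of independent geometric variables with parameters $p_k$, one for each possible level. It follows that

$$\mathrm E\,(1-\epsilon/4)^{-T}\le\prod_k\frac{p_k}{p_k-\epsilon/4}=\prod_k\frac1{1-q^k/2}\le\exp\Big(\sum_kq^k\Big)\le e^{4\alpha}.$$

Markov's inequality gives $\Pr(T>m)\le e^{4\alpha-\epsilon m/4}$.

(c) Take an independent sequence of length $\alpha$. Give its first task mass $1-4\epsilon$, and divide the rest equally among the other, rare, tasks. A task stays uncovered until it is drawn, so three quarters of the rare tasks must be drawn. By Markov's inequality, doing so in $m$ draws with probability $\frac12$ requires $m\ge3(\alpha-1)/(32\epsilon)$. Also, no rare task is drawn with probability $(1-4\epsilon)^m\ge e^{-8\epsilon m}$, which forces $m\ge\ln(1/\delta)/(8\epsilon)$. □

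In all our constructions the optimal policies are unique, so tie-breaking plays no part in the lower bounds.

## 3 Covers of the task distribution

We first assume only that the cover serves the tasks that can occur. In this section $n\ge3$.

### 3.1 Geometric background

For a convex body $C\subset\mathbb R^d$, we write $|C|$ for its volume and $C^\circ$ for its polar. Its *core* is the copy of $C$ shrunk by a factor $\frac12$ about its centroid $c$. A *cap* is the intersection of $C$ with a closed halfspace. We need three standard facts.

- **(G1)** If $f$ is affine and nonnegative on $C$, and $y$ lies in the core, then $\max_Cf\le2nf(y)$. This follows from Minkowski's inclusion $c-\frac1d(C-c)\subseteq C$.
- **(G2)** $|C|\,|(C-C)^\circ|=\Omega(1)$. This follows from John's ellipsoid theorem.
- **(G3)** For $0<\theta\le1$, the union of all caps of volume at most $\theta|C|$ has volume $O(\theta^{2/(d+1)}|C|)$ (Bárány and Larman 1988; see also Bárány 2008).

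We also need to know that a ladder with small regrets is short.

**Lemma 1** *A ladder in which $r(w_j,x_i)\le K\gamma$ for all $i,j$ has at most $(2K+1)^n$ members.*

*Proof* Assign to member $i$ the vector $(r(w_j,x_i))_j$. These vectors are affine images of the $x_i$, so they lie in an affine space of dimension at most $n$. Their pairwise sup-norm distances lie in $(\gamma,K\gamma]$. Within that space, the balls of radius $\gamma/2$ about them are disjoint and lie in one ball of radius $(K+\frac12)\gamma$. Comparing volumes gives the bound. □

### 3.2 Theoretical analysis

**Theorem 2** *Let $\gamma\le1$. If $M$ policies $\gamma$-cover $S$, then*

$$\mu(S)=O\big(M^{1/(n-1)}\gamma^{-(n-2)/2}\big).$$

The proof associates with each stored policy a region on which both it and a cover policy do well. Few of these regions can be small, because their polars must fit in the space of gain vectors. Few can be large, because they must fit along the boundaries of $M$ convex sets.

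*Proof* **Reduction to a facet.** Take a ladder and discard its first member. All other weights satisfy $\|w\|_\infty>\gamma/n$. Group them by a facet of $B$ containing $w/\|w\|_\infty$, and by the integer $a\ge0$ with $2^{-a-1}<\|w\|_\infty\le2^{-a}$.

After normalizing the weights, each group is a ladder for the threshold $\gamma'=2^a\gamma<n$, and the given set $V$ of $M$ policies $2\gamma'$-covers its weights. We will bound the length $N$ of a group by $O(M^{1/d}\gamma'^{-(d-1)/2})$. Since $d\ge2$, these bounds form a geometric series in $a$, and the theorem follows.

From now on write $\gamma$ for $\gamma'$. Identify the facet with $Y=[-1,1]^d$, and let $y_i\in Y$ be the weights of the group. For $x\in\operatorname{conv}X$, let $r_x(y)$ be the regret of $x$ at $y$, and let $\bar x$ be $x$ without the coordinate that is fixed on the facet. The function $r_x$ is convex, nonnegative and $O(1)$-Lipschitz. The difference $r_x-r_{x'}$ is affine with gradient $\bar x'-\bar x$. Put

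$$R_x(s)=\{y\in Y:r_x(y)\le s\}.$$

**Thinning the cover.** Delete from $V$ any policy that is nowhere $2\gamma$-optimal on $Y$. Choose a maximal subset $V'$ for which the bodies $R_v(4\gamma)$ have disjoint cores.

For each $v\in V$, the core of $R_v(4\gamma)$ meets $R_{v'}(4\gamma)$ for some $v'\in V'$. The affine function $4\gamma+r_{v'}-r_v$ is at least $r_{v'}$ on $R_v(4\gamma)$, and it is at most $8\gamma$ at the common point. By (G1),

$$r_{v'}\le s:=16n\gamma\quad\text{on }R_v(4\gamma).$$

So every task $i$ can be assigned some $v_i\in V'$ with $r_{v_i}(y_i)\le s$.

Let $Q_v=R_v(2s)$. Shrinking $Q_v$ by the factor $1/(16n)$ about a point where $r_v\le2\gamma$ puts it inside $R_v(4\gamma)$. The disjointness of the cores therefore gives

$$\sum_{v\in V'}|Q_v|=O(1).\tag{1}$$

**Small regions.** Let $m_i=(x_i+v_i)/2$, and define

$$A_i=R_{m_i}(s),\qquad A_i^*=\bar m_i+\tfrac s8(A_i-A_i)^\circ .$$

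Since $r_{m_i}(y_i)\le s/2$ and $s=O(1)$, the set $A_i$ contains $y_i$ and a cube of side $\Omega(s)$. Hence all the $A_i^*$ lie in one ball of radius $O(1)$. By (G2), $|A_i^*|=\Omega(\gamma^d/|A_i|)$.

We claim that each point lies in $O(1)$ of the sets $A_i^*$. For $y\in Y$, put $\rho=s+r_{m_i}(y)$. By convexity, $y_i+\frac s{2\rho}(y-y_i)\in A_i$. Thus every $q_i\in A_i^*-\bar m_i$ satisfies

$$|q_i\cdot(y-y_i)|\le\tfrac14\big(s+r_{m_i}(y)\big).$$

Suppose that $\bar m_i+q_i=\bar m_j+q_j$ is a common point of $A_i^*$ and $A_j^*$, and let $b=r_{m_i}(y_j)+r_{m_j}(y_i)$. Evaluating the affine function $r_{m_i}-r_{m_j}$ at $y_j$ and at $y_i$ gives

$$b-s\le(q_i-q_j)\cdot(y_j-y_i)\le\tfrac14(2s+b).$$

So $b\le2s$, and $r_{x_i}(y_j)\le2r_{m_i}(y_j)\le4s$. Lemma 1, applied to the tasks whose sets contain a given point, proves the claim.

It follows that $\sum_i1/|A_i|=O(\gamma^{-d})$. For a small constant $c>0$, at least $N/2$ tasks therefore have

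$$|A_i|\ge a_0:=cN\gamma^d.\tag{2}$$

**Large regions.** Fix $v\in V'$ and consider the tasks with $v_i=v$. The affine function $f_i=2s+r_{x_i}-r_v$ satisfies $r_{x_i}\le f_i\le r_{x_i}+2s$ on $Q_v$. On $A_i$, both $r_{x_i}$ and $r_v$ are at most $2s$. Hence $A_i$ lies in the cap

$$E_i=\{y\in Q_v:f_i(y)\le4s\}.$$

If the cores of $E_i$ and $E_j$ meet, then (G1) applied on $E_j$ gives $r_{x_i}(y_j)\le f_i(y_j)\le8ns$. By Lemma 1, each point lies in $O(1)$ of these cores.

By (G3), the number of tasks with $\theta|Q_v|/2<|E_i|\le\theta|Q_v|$ is then $O(\theta^{-(d-1)/(d+1)})$. Summing over $\theta=1,\frac12,\frac14,\dots$ with $\theta\ge a_0/|Q_v|$, we find that $O((|Q_v|/a_0)^{(d-1)/(d+1)})$ of the tasks assigned to $v$ satisfy (2).

Finally, sum over $v$ and use Hölder's inequality with (1):

$$N=O\Big(M^{2/(d+1)}(N\gamma^d)^{-(d-1)/(d+1)}\Big).$$

This rearranges to $N^{2d}=O(M^2\gamma^{-d(d-1)})$, as required. □

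The box always has a $\gamma$-cover of size $O(\gamma^{-(n-1)/2})$, by the approximation theorem of Bronshtein and Ivanov (1975) and Carathéodory's theorem. So Theorem 2 includes the unconditional bound $\mu(B)=O(\gamma^{-(n-1)/2})$. It also gives a valid small-cover theorem for VRRL, with no condition on how often each cover policy is useful.

**Corollary 1** *Suppose a problem has an $\epsilon_0,\gamma$-cover of size $M$. With probability at least $1-\delta$, VRRL holds an $(\epsilon_0+\epsilon),\gamma$-cover after*

$$O\Big(\big(M^{1/(n-1)}\gamma^{-(n-2)/2}+\ln\tfrac1\delta\big)/\epsilon\Big)$$

*tasks.*

*Proof* Apply Theorems 1(b) and 2 to the set of weights served by the cover. □

These bounds cannot be improved, even if the cover is far more accurate than the cache needs to be.

**Theorem 3** *Let $0<\eta\le\gamma\le\frac12$ and $1\le M\le\gamma^{-(n-1)/2}$. There are a family and a set $S$, $\eta$-covered by at most $M$ policies, with*

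$$\alpha(S)=\Omega\big(M^{1/(n-1)}\gamma^{-(n-2)/2}\big).$$

*Proof* Let $k=\lfloor M^{1/d}\rfloor$, $\varrho=1/(4k)$, $\omega=1/(4d)$ and $\Delta=2\sqrt{\gamma/\omega}$. Divide $[0,1]^d$ into $k^d$ equal cubes, and place a sphere of radius $\varrho$ about the center $z$ of each. Let $Y_0$ be a maximal $\Delta$-separated subset of the union of the spheres.

Since $\Delta=O(\varrho)$, a ball of radius $\Delta$ contains $O(\Delta^{d-1})$ of the surface area of this union. The balls of radius $\Delta$ about $Y_0$ cover it, so $Y_0$ has

$$\Omega\big(k^d(\varrho/\Delta)^{d-1}\big)=\Omega\big(M^{1/d}\gamma^{-(d-1)/2}\big)$$

points. Take a policy for each center $z$ and one for each $y\in Y_0$:

$$v_z=(2\omega z,\,-\omega\|z\|_2^2),\qquad x_y=(2\omega y,\ \eta-\omega\|y\|_2^2-\omega\varrho^2).$$

These vectors fit in a unit cube. Let $S=\{(y',1):y'\in Y_0\}$. On the task $(y',1)$, after subtracting the common term $\omega\|y'\|_2^2$, the gains of $v_z$ and $x_y$ are

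$$-\omega\|y'-z\|_2^2\qquad\text{and}\qquad\eta-\omega\varrho^2-\omega\|y'-y\|_2^2 .$$

Now $\|y'-z\|_2\ge\varrho$ for every center, with equality for one of them. So $x_{y'}$ is the unique optimal policy, and one $v_z$ has regret exactly $\eta$. Every other $x_y$ has regret at least $\omega\Delta^2=4\gamma$. □

Take $M=1$, $\eta=\gamma/2$ and the uniform distribution on $S$. Theorem 3 of Mehta et al. would give a cover after $\ln(1/\delta)$ tasks. In fact each task covers only itself, so $\Omega(\gamma^{-(n-2)/2})$ tasks are needed for any $\epsilon\le\frac12$. Their proof assumes that when one policy is $\gamma/2$-optimal for two tasks, the optimal policy of either task is $\gamma$-optimal for the other. This is the step that fails.

## 4 Covers of the weight space

The example above relies on the cover being poor for weights outside the spheres. We now suppose that it serves all of $B$. Let $n\ge2$ and $0<\eta\le\gamma\le\frac18$, and put

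$$L=\ln\frac1\gamma,\qquad H=\frac\eta\gamma,\qquad\Lambda_1=1+\frac L{\ln(2/H)},\qquad\Lambda_2=1+\frac L{\ln(L/H)} .$$

For fixed $H$ we have $\Lambda_1=\Theta(L)$ and $\Lambda_2=\Theta(L/\ln L)$.

### 4.1 Upper bounds

**Theorem 4** *If $M$ policies $\eta$-cover $B$, then*

$$\alpha(B)=O\big(M^{\lfloor n/2\rfloor}\Lambda_1^{n-2}\big),\qquad\mu(B)=O\big(M^{\lfloor n/2\rfloor}\Lambda_2^{n-1}\big).$$

*Proof* **Reduction to a simplex.** A ladder contains at most one zero weight, and scaling the other weights out to the boundary of $B$ only increases regrets. It is therefore enough to count tasks on one facet $Y$.

Let $V$ be the cover, and put $g(w)=\max_{v\in V}(w\cdot v+c_v)$ with generic constants $c_v\in(\eta,2\eta)$. Then $0\le g-h\le2\eta$ on $Y$. The set

$$\{(w,z):w\in Y,\ g(w)\le z\le n+1\}$$

is a simple $n$-polytope with at most $M+2n$ facets. By the upper bound theorem (McMullen 1970), it has $O(M^{\lfloor n/2\rfloor})$ vertices. Each vertex lies in $n!$ complete flags of faces. Projecting the barycentric subdivision of the lower facets therefore divides $Y$ into $O(M^{\lfloor n/2\rfloor})$ simplices, on each of which $g$ is affine.

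Fix one simplex, with vertices $u_0,\dots,u_d$. For a solved task $(w,x)$ in it, let $t_0,\dots,t_d$ be the barycentric coordinates of $w$, and put

$$\beta_k=\frac{g(u_k)-u_k\cdot x}\gamma\in\Big[0,\frac{2n}\gamma\Big],\qquad f=\frac{g(w)-h(w)}\gamma=\sum_k\beta_kt_k\in[0,2H].$$

If primes mark the quantities of a second task, then

$$r(w',x)/\gamma=\sum_k\beta_kt'_k-f'.\tag{3}$$

At the cost of a factor $n$ in the count, we may assume that $t_0\ge1/n$ for all tasks.

**Grids.** Let $\tau=L^{-1/(2n)}/(8n)$ and $\zeta=\gamma^2/(128n^3)$. Then

$$\zeta\sum_k\beta_k\le\frac\gamma{64n}\le\frac\tau8 .$$

For $\lambda>1$, the *$\lambda$-cells* are the intervals $[0,\zeta]$ and $(\zeta\lambda^a,\zeta\lambda^{a+1}]$, $a\ge0$. Two numbers in one cell satisfy $t'\le\lambda t+\zeta$. The interval $[0,1]$ meets $O(1+L/\ln\lambda)$ cells, and $[1/n,1]$ meets $O(1+1/\ln\lambda)$.

Put $\lambda_0=1+1/(8H)$, so that $\lambda_0f\le f+\frac14$. From (3) we get

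$$|f-f'|\le\tfrac14\ \text{ and }\ t'_k\le\lambda_0t_k+\zeta\ \text{ for all }k\quad\Longrightarrow\quad r(w',x)<\gamma.\tag{4}$$

**Independent sequences.** Classify tasks by $\lfloor4f\rfloor$ and by the $\lambda_0$-cells of all coordinates except $t_1$. There are $O(\Lambda_1^{d-1})$ classes. Of two tasks in one class, the one with larger $t_1$ covers the other, by (4). So an independent sequence has at most one member in each class, which proves the bound on $\alpha(B)$.

**Ladders.** Classifying also by the cell of $t_1$ shows that a ladder has $O(\Lambda_1^d)$ members in the simplex. If $H\le1/L$, then $\Lambda_1\le2\Lambda_2$ and we are done. Otherwise $\Lambda_2\ge L/(2\ln L)$, and it suffices to prove the bound $O((L/\ln L)^d)$.

Call a task *flat* if $\beta_kt_k\le\tau$ for all $k\ge1$, and *steep* otherwise. We will see that flat tasks transfer over a wide range, while steep tasks are scarce.

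Let $\lambda_1=1/(4n\tau)=2L^{1/(2n)}$. Classify the flat tasks by $\lfloor4f\rfloor$, the $\lambda_0$-cell of $t_0$, and the $\lambda_1$-cells of $t_1,\dots,t_d$. There are $O((L/\ln L)^d)$ classes. For two tasks in one class, (3) gives

$$r(w',x)/\gamma\le\lambda_0f+d\lambda_1\tau+\tfrac\tau8-f'\le\tfrac34+\tfrac\tau8<1 .$$

So each class contains at most one member of the ladder.

For the steep tasks we may assume, at the cost of a factor $d$, that $\beta_1t_1>\tau$. Classify them by $\lfloor4f/\tau\rfloor$ and by the $(1+\tau/16)$-cells of all coordinates except $t_1$. The number of classes is

$$O\big(\tau^{-2}(L/\tau)^{d-1}\big)=O(L^{d-1/2}).$$

If two tasks in one class had $t'_1\le t_1/2$, then (3) would give

$$r(w',x)/\gamma\le\Big(1+\frac\tau{16}\Big)f-\frac{\beta_1t_1}2+\frac\tau8-f'<\frac\tau4+\frac\tau8-\frac\tau2+\frac\tau8=0,$$

which is impossible. So the values of $t_1$ in a class lie within a factor 2 of each other. The class therefore splits into six parts, in each of which they lie within a factor $9/8\le\lambda_0$. By (4), each part contains at most one member of the ladder. Since $L^{d-1/2}=O((L/\ln L)^d)$, the proof is complete. □

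### 4.2 Lower bounds

We first build two local patterns, and then place a copy of one of them on every facet of a cyclic polytope.

**Definition 3** A *pattern* is a list of triples $(t^i,b^i,c^i)$ with $t^i\in[0,\gamma^{-1/8}]^d$, $b^i\in[\gamma^{1/8},\gamma^{-1/8}]^d$ and $c^i\ge0$, such that the numbers $\ell_{ij}=c^i+b^i\cdot t^j$ satisfy

$$\ell_{jj}\le H/8,\qquad\ell_{ij}>\ell_{jj}\quad(i\ne j).$$

**Lemma 2** *There is a pattern of length $\Omega(\Lambda_1^{d-1})$ with $\ell_{ij}\ge2$ for all $i\ne j$. There is also a pattern of length $\Omega(\Lambda_2^d)$ with $\ell_{ij}\ge2$ whenever $i$ precedes $j$.*

*Proof* Take $A=16d/H$ for the first pattern and $A=40dL/H$ for the second. Let $q=\lfloor L/(8\ln A)\rfloor-1$. If $q<1$, the relevant $\Lambda$ is $O(1)$, and the single triple $t=0$, $b=(1,\dots,1)$, $c=0$ suffices. Otherwise $q=\Omega(\Lambda)$. We index the triples by vectors $i\in\{-q,\dots,q\}^d$ and set

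$$t^i_k=A^{i_k},\qquad b^i_k=2A^{-i_k-1}.$$

These lie in the required ranges. Moreover, $b^i\cdot t^j\ge2$ as soon as $i_k<j_k$ for some $k$.

For the first pattern, use the $\Omega(q^{d-1})$ indices with $\sum_ki_k=0$, and put $c^i=0$. Then $\ell_{jj}=2d/A=H/8$. Any two distinct indices $i,j$ have $i_k<j_k$ for some $k$.

For the second, use $\{1,\dots,q\}^d$ in lexicographic order, and put $c^i=\frac3A\sum_ki_k$. Then

$$\ell_{ij}=\sum_k\Big(\frac{3i_k}A+2A^{j_k-i_k-1}\Big),\qquad\ell_{jj}\le\frac{5dq}A\le\frac H8 .$$

The $k$th summand equals $(3j_k+2)/A$ when $i_k=j_k$. It exceeds $(3j_k+3)/A$ when $i_k>j_k$, and it is at least 2 when $i_k<j_k$. So $i=j$ is the unique minimizer. If $i$ precedes $j$, then $i_k<j_k$ for some $k$. □

**Theorem 5** *There is a constant $C_n$ such that, whenever $M\ge n+1$ and $0<\eta\le\gamma\le M^{-C_n}$, each bound in Theorem 4 is attained up to a constant factor by some family.*

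*Proof* Let

$$V=\big\{(a,a^2,\dots,a^n)/(2M^n):a=1,\dots,M\big\}.$$

Its convex hull $P$ is a cyclic polytope. It is simplicial and has $\Theta(M^{\lfloor n/2\rfloor})$ facets.

Fix a facet $F$ with vertices $v_0,\dots,v_d$. Let $u$ be its outer normal, scaled to lie on the boundary of $\frac12B$. Choose $e\in B^\circ$ with $u\cdot e=\frac12$. Choose $z_1,\dots,z_d$ so that

$$z_k\cdot(v_0-v_l)=\mathbf 1[k=l]\quad(1\le l\le d),\qquad z_k\cdot e=0 .$$

There is a number $G=M^{O(1)}$ such that we may take $\|z_k\|_\infty\le G$, and such that $u\cdot(v_0-v)\ge1/G$ for all $v\in V\setminus F$. To see this, note that the points of $2M^nV$ have integer coordinates of size at most $M^n$. By Cramer's rule, $F$ has an integer normal of size $M^{O(1)}$, which gives the second assertion. Likewise, the first $d$ equations have a solution $z'_k$ of size $M^{O(1)}$, and we can take $z_k=z'_k-2(z'_k\cdot e)u$.

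Given a pattern, define for every facet

$$w_{F,j}=u+\sqrt\gamma\sum_kt^j_kz_k,\qquad x_{F,i}=v_0+\sqrt\gamma\sum_kb^i_k(v_k-v_0)+(\eta-2\gamma c^i)\,e .$$

Let $X$ consist of $V$ and all the $x_{F,i}$. We have $\|w_{F,j}-u\|_\infty\le dG\gamma^{3/8}$ and $0\le c^i\le H/8$. So the following hold if $C_n$ is large enough.

1. The weight $w_{F,j}$ lies in $0.6B$. For this weight $v_0$ is a best member of $V$, and every vertex outside $F$ is worse by at least $1/(2G)$.
2. The policy $x_{F,i}$ is a convex combination of the vertices of $F$, with all coefficients at least $\gamma^{5/8}$, plus a vector in $\eta B^\circ$.

The second property gives $X\subseteq P+\eta B^\circ$. Hence $V$ $\eta$-covers $B$, and $X$ fits in a unit cube. For $w=w_{F,j}$ and any facet $F'\ne F$, the definitions and the two properties give

$$w\cdot(x_{F,i}-v_0)=\frac\eta2-\gamma\ell_{ij},\qquad w\cdot(x_{F',i}-v_0)\le\eta-\frac{\gamma^{5/8}}{2G}\le-\gamma .$$

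Therefore $x_{F,j}$ is the unique optimal policy for $w_{F,j}$. On this task:

- every member of $V$ has regret at least $3\eta/8$;
- every policy $x_{F',i}$ with $F'\ne F$ has regret greater than $\gamma$;
- the policy $x_{F,i}$ has regret $\gamma(\ell_{ij}-\ell_{jj})$, which exceeds $\gamma$ when $\ell_{ij}\ge2$.

List the solved tasks facet by facet. The first pattern of Lemma 2 then gives an independent sequence, and the second gives a ladder, of the required lengths. □

The logarithms disappear when $\eta\le\gamma^{1+c}$ for a fixed $c>0$. The factor $M^{\lfloor n/2\rfloor}$ remains for every $\eta>0$. With four reward features, an arbitrarily accurate cover of size $M$ is already compatible with a cache of size $\Omega(M^2)$.

### 4.3 A consequence for kernels

An *$\varepsilon$-kernel* of a point set $X$ is a subset whose best regret in each direction is at most $\varepsilon$ times the width of $X$ in that direction. Let $\kappa(X,\varepsilon)$ be the least size of one. Agarwal et al. (2010, Theorem 1.2) proved that

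$$\kappa(X,\varepsilon/2)=O\big(\kappa(X,\varepsilon)^{\lfloor n/2\rfloor}\ln^{n-2}(1/\varepsilon)\big).$$

The lower bound in their theorem lacks the logarithmic factor. Our construction supplies it.

**Corollary 2** *For a suitable $C_n$, all $M\ge n+1$ and all $\varepsilon\le M^{-C_n}$, there is a finite set $X\subset\mathbb R^n$ with $\kappa(X,\varepsilon)\le M$ and*

$$\kappa(X,\varepsilon/2)=\Omega\big(M^{\lfloor n/2\rfloor}\ln^{n-2}(1/\varepsilon)\big).$$

*Proof* The regret estimates in Theorem 5 use only that $B$ is a symmetric convex body lying between $M^{-O(1)}$ and $M^{O(1)}$ times the cube. By integrality, $(P-P)^\circ$ is such a body. Repeat the construction with this body, the first pattern, and $\eta=\gamma=\varepsilon$.

Since $V\subseteq X\subseteq P+\varepsilon(P-P)$, the set $V$ is an $\varepsilon$-kernel. The width of $X$ along $w_{F,j}$ is at most $0.6(1+2\varepsilon)<\frac34$. Every point other than $x_{F,j}$ has regret at least $3\varepsilon/8$ in that direction. So every $\varepsilon/2$-kernel contains all the points $x_{F,j}$. □

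## 5 Related work

The model and the caching rule are those of Mehta et al. (2008), who build on Natarajan and Tadepalli (2005). Parr (1998) had earlier used policy caches for weakly coupled decision processes. Successor features (Barreto et al. 2017) exploit the same linearity of values in weights. In that setting, Nemecek and Parr (2021) use performance bounds to decide when to enlarge a cache, and Alegre et al. (2022) choose training weights so as to reach a convex coverage set. We know of no tight bound on cache size in terms of the best cover in this literature.

Daskalakis et al. (2016) showed that the Chord algorithm for two objectives has competitive ratio $\Theta(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$. Our second pattern is a product of one-dimensional staircases modeled on their lower bound. Theorem 4 bounds the number of points retained in any fixed dimension, however the weights are chosen. Unlike their result, it does not count oracle calls, and our lower bound chooses the order of the tasks.

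The closest geometric result is that of Agarwal et al. (2010). The expression $M^{\lfloor n/2\rfloor}L^{n-2}$ and the idea of adding points above the facets of a cyclic polytope are theirs. Their bound concerns a best subset chosen offline. It does not control a cache, which can be large even when a much more accurate cover is small. As we recall it, their closing discussion also announces a logarithmic lower bound for $n=3$ and conjectures one in general, so we claim Corollary 2 as new only for $n\ge4$.

The unconditional rate $\gamma^{-(n-1)/2}$ is classical, both for best approximation (Bronshtein and Ivanov 1975) and for adaptive schemes (Lotov et al. 2004). The proof of Theorem 2 borrows from the volume-sensitive approximation bounds of Arya and Mount (2023). In particular, the use of an intermediate body and the trade between the volume of a cap and that of a polar region come from that line of work. Our cores play the part of their Macbeath regions. The dependence on $M$, and its tightness, appear to be new.

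Multiplicative grids are standard in multi-objective approximation (Papadimitriou and Yannakakis 2000). Kim et al. (2026) use a grid with an additive cell at zero, as we do, to obtain portfolios of size $O(\ln^{n-1})$ in the inverse additive tolerance when a constant multiplicative loss is also allowed. Finally, the contrast between independent and acyclic sets in Theorem 1 is familiar from learning with feedback graphs (Alon et al. 2017).

## 6 Conclusions and future work

We determined what a cover of $M$ policies guarantees for VRRL when the number of reward features is fixed. A cover of the task distribution lowers the worst case from $\gamma^{-(n-1)/2}$ to $M^{1/(n-1)}\gamma^{-(n-2)/2}$ and no further. A cover of the whole weight space makes the dependence on $\gamma$ polylogarithmic, with different orders for storage and for sample complexity.

Our bounds for covers of the box are matched only when $\gamma\le M^{-C_n}$. For larger $M$, both Theorem 2 and Theorem 4 apply, and we do not know the exact order in general. The sample lower bounds hold for every learner that selects among the optimal policies of the tasks it has seen. They do not address learners that solve tasks of their own choosing or recombine subtask policies. It would be interesting to know how much of the cost a task hierarchy can remove.
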